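# The Exact Worst-Case Cost of Data-Free Stop-Gradient Distillation for Linear Students

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistent Distribution Matching Distillation (CDMD) trains a flow-map student on its own states, with a detached Jacobian-vector product. Its guarantee concerns students whose loss vanishes. We determine how far such a guarantee can extend to the training dynamics. We study population gradient flow for students that are linear in their parameters and can represent the teacher, with end times bounded away from zero. States may come from any rule that sees the student's maps from noise and knows a family containing the teacher, but does not query the teacher.

We compute **exactly** the least cumulative squared Wasserstein error that such a rule can guarantee, per unit of squared initial parameter error, over all teachers in the family and all features. This cost is a weighted integral of the envelope of the densities reached by switching among the teachers. When finite, it is attained by a rule that ignores the student. It is at most $1/2$ for a known teacher. With uniform end times, it is exponential in the dimension $D$ for data in a cube. It is $\Omega(2^D)$ for a family of only **two** teachers, on which the undetached gradient costs at most $1$.

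## 1 Introduction

Flow-map distillation replaces the numerical integration of a teacher's velocity by one or a few student evaluations. The student is trained to satisfy a consistency equation at intermediate states, which usually come from a dataset or from teacher rollouts.

Fu et al. (2026) remove both sources. Their method, CDMD, builds states from the student's own predictions and detaches the Jacobian-vector product (JVP) in the loss. Under coverage and integrability assumptions, they prove that vanishing loss implies Wasserstein convergence. They leave open whether training reaches such a student, and they conjecture that the state construction strongly affects the dynamics.

Students that are linear in their parameters are the first test for a training guarantee. On teacher states with suitable time weights, these students pass it: the cumulative error of training has a dimension-free bound, whatever the features and the initialization. This leads to our question: *what is the best such bound when the states must be chosen without calling the teacher?*

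We answer it for population gradient flow on realizable linear students, with end times bounded away from zero. We allow every state rule that reads the student through its maps from noise. We make three contributions; the last two use uniform end times.

1. We give an exact formula for the best worst-case bound on any family of teachers (Theorem 3.1). Access to the student does not improve it.
2. We show that this bound is exponential in $D$ for bounded data, and even for two candidate teachers (Theorem 4.1). In the second case, coverage costs only a factor of two. If inexact teachers are allowed, a training time of $\exp(cD^{1/3})$ is unavoidable even for features of polynomial size (Theorem 3.2).
3. For CDMD's constructions (2) and (3) below, with uniform start times, we give an affine student whose training converges to a wrong model. For Gaussian data with $D\ge3$, the default mixing ratio can make the correct model repelling (Proposition 4.2).

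## 2 Background

**Teachers and average velocities.** Let $p_1=\mathcal N(0,I_D)$. A *teacher* is a field
$$v(x,t)=\frac{x-h(x,t)}{t}.$$
Its denoiser $h$ is bounded and smooth on $\mathbb R^D\times(0,1]$, and $\nabla_xh$ is bounded when $t$ is bounded away from zero. The teacher is *exact* if $h(x,t)=\mathbb E[x_0\mid(1-t)x_0+tz=x]$, where $z\sim p_1$ and $x_0$ is independent of $z$ with a compactly supported law.

Write $\Phi^v_{t\to r}$ for the flow of $v$, and put $X^v_t=\Phi^v_{1\to t}$ and $p^v_t=(X^v_t)_\#p_1$. The average velocity is $u^v(x,t,r)=(x-\Phi^v_{t\to r}(x))/(t-r)$, with $u^v=v$ when $r=t$. At $r=0$ we take the limit where it exists, and zero elsewhere. Define
$$\partial_v=\partial_t+v\cdot\nabla_x,\qquad \mathcal A_v\phi=\partial_v[(t-r)\phi].$$
The MeanFlow identity (Geng et al., 2025) is $\mathcal A_vu^v=v$.

**CDMD.** A student $u_\theta$ has flow map $f_\theta(x,t,r)=x-(t-r)u_\theta(x,t,r)$ and residual $\mathcal R_\theta=\mathcal A_vu_\theta-v$. CDMD uses the loss
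$$\mathbb E\,\big\|u_\theta+(t-r)\operatorname{sg}[\partial_vu_\theta]-v\big\|^2,\tag{1}$$
where $\operatorname{sg}$ stops gradients. It is evaluated at the detached states
$$\hat x_t=\frac{1-t}{1-s}f_\theta(z,1,s)+\frac{t-s}{1-s}\varepsilon,\qquad 0\le s\le t,\tag{2}$$
with independent $z,\varepsilon\sim p_1$. Algorithm 1 of Fu et al. interpolates the two extremes:
$$\hat x_t=m\big[(1-t)f_\theta(z,1,0)+t\varepsilon\big]+(1-m)f_\theta(z,1,t).\tag{3}$$
Their ImageNet configuration has $m=1/2$.

Fix $r_0>0$ and a law $\nu$ of end times on $[r_0,1)$. We use the error in their theorem,
$$\mathcal E(\theta)=\int W_2^2\big(f_\theta(\cdot,1,r)_\#p_1,\;p_r^v\big)\,\nu(dr).$$
Let $\mathsf P^v$ draw $r\sim\nu$, then $t$ uniformly from $(r,1)$, then $x\sim p_t^v$. Since
$$f_\theta(z,1,r)-X_r^v(z)=-\int_r^1\mathcal R_\theta(X_t^v(z),t,r)\,dt,$$
Jensen's inequality gives their bound
$$\mathcal E(\theta)\le\mathbb E_{\mathsf P^v}\|\mathcal R_\theta\|^2.\tag{4}$$

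## 3 Choosing States Without the Teacher

This section defines the cost of a state rule, computes its optimal value, and gives a lower bound for features of moderate size. All proofs are in Appendix A.

### 3.1 State rules and their cost

**Linear students.** Training uses the domain $\Omega=\{(x,t,r):r_0\le r\le t\le1\}$. A *feature* for $v$ is a Borel field $\phi$, defined for $0\le r\le t\le1$, that is $C^1$ on $\Omega$ with $\phi$ and $\mathcal A_v\phi$ bounded there. A *linear student* is
$$u_\theta=u^v+\sum_{i=1}^n\theta_i\phi_i.$$
This is a realizable linear model whose parameters are centered at the solution.

**State rules.** The *slice* of a student is the collection $g_\theta=(f_\theta(\cdot,1,s))_{0\le s\le1}$ of its maps from noise. A *state rule* is any map $g\mapsto Q[g]$ from slices to probability measures on $\Omega$.

This includes (2) and (3), with any laws for the times and for $m$. A rule may use unlimited computation, and it may depend on a known family $\mathcal T$ of teachers. It is not told which member is the actual teacher.

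**Training.** Gradient flow on half of (1) is
$$\dot\theta_i=-\mathbb E_{Q[g_\theta]}\big[\phi_i\cdot\mathcal R_\theta\big].\tag{5}$$
A *run* is an everywhere differentiable solution $(\theta_\tau)_{\tau\ge0}$. The *cost* of a rule on $\mathcal T$ is the infimum of the constants $C$ such that, for every $v\in\mathcal T$, every linear student and every $\theta_0$, some run satisfies
$$\int_0^\infty\mathcal E(\theta_\tau)\,d\tau\le C\|\theta_0\|^2.\tag{6}$$
This bounds the average error up to time $T$ by $C\|\theta_0\|^2/T$. The ratio of the two sides of (6) is unchanged if all features are multiplied by a constant and $\theta_0$ is divided by it.

### 3.2 The exact cost

A *splice* of $\mathcal T$ is a field $\sigma$ that equals a member of $\mathcal T$ on each interval of a finite partition of time. Let $p_t^\sigma$ be the density obtained by transporting $p_1$ along $\sigma$. Define
$$\bar p_t(x)=\sup_{\text{splices }\sigma}p_t^\sigma(x),\qquad Z_t=\int\bar p_t(x)\,dx.$$

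**Theorem 3.1 (Exact cost).** *For every nonempty family $\mathcal T$ and every law $\nu$ on $[r_0,1)$, the least cost of a state rule is*
$$C^\star=\int\nu(dr)\int_r^1(t-r)\,Z_t\,dt\;\in(0,\infty].$$
*If $C^\star$ is finite, it is attained by the student-independent rule*
$$Q^\star(dx,dt,dr)=\frac{t-r}{C^\star}\,\bar p_t(x)\,dx\,dt\,\nu(dr).$$

For a known teacher, $Z_t=1$ and $C^\star\le1/2$.

Splices appear even though the teacher never changes during training. The reason is the identity
$$\phi\cdot\mathcal A_v\phi=\frac{\partial_v\|(t-r)\phi\|^2}{2(t-r)},\qquad t>r.\tag{7}$$
It shows that (5) is stable for all features only if $Q/(t-r)$ loses no mass when carried toward the data along $v$. A rule must meet this condition for every candidate teacher. Mass that one candidate carries to a state must therefore be carried onward by all the others. The total grows by the factor $Z_t$, which leaves little probability near $t=1$, where generation begins.

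### 3.3 Features of polynomial size

The lower bound above uses features of unrestricted size. A stretched-exponential bound holds without them. We say that end times are *uniform* if $r_0\le1/4$ and $\nu$ is uniform on $[r_0,1)$.

**Theorem 3.2.** *There are universal constants $c,C>0$ with the following property. Assume uniform end times and $D\ge C$. For every state rule, there are a teacher, not necessarily exact, and a one-parameter linear student such that:*

- *$h$, $\nabla_xh$, $\phi$, $\nabla_x\phi$ and $\mathcal A_v\phi$ all have norm at most $C\sqrt D$;*
- *every run from $\theta_0=1$ satisfies $\mathcal E(\theta_\tau)\ge c$ for all $\tau\le\exp(cD^{1/3})$.*

On the teacher states $\mathsf P^v$, the same student has $\int_0^\infty\mathcal E(\theta_\tau)\,d\tau\le1$ (Appendix A.1).

## 4 Examples

**Setup.** End times are uniform throughout this section. Since $Z_t$ is nonincreasing (Appendix A.1), integrating over $1/4\le r\le t\le1/2$ gives $C^\star\ge Z_{1/2}/384$.

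**Theorem 4.1 (Three families).**

*(a) Let $\mathcal T$ consist of all exact teachers with data in a compact convex set $K$. Then*
$$\bar p_t(x)=(2\pi t^2)^{-D/2}\exp\!\Big(-\frac{\operatorname{dist}(x,(1-t)K)^2}{2t^2}\Big).$$
*For $K=[-1,1]^D$, this gives $Z_t=\big(1+\sqrt{2/\pi}\,\tfrac{1-t}{t}\big)^D$ and $C^\star\ge1.79^D/384$.*

*(b) For every $\epsilon\in[2^{-D},1]$, there is a family of two exact teachers with $C^\star\ge\epsilon\,2^D/768$. Their data laws have at most $D+1$ atoms, lie in a ball of radius polynomial in $D$, and are at total variation distance $\epsilon$.*

*(c) Let $\mathcal T$ consist of the teachers whose denoiser coordinates are $1$-Lipschitz functions of $t$ alone that vanish at $1/k,2/k,\dots,1$. Then $C^\star\ge(1+\frac1{11k})^D/384$.*

**Coverage is not the obstruction.** In part (b), the equal mixture $Q$ of the two laws $\mathsf P^v$ covers each within a factor of two. Suppose we train on $Q$ and differentiate through the JVP. Since $\mathcal R_\theta$ is linear in $\theta$, inequality (4) gives
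$$\tfrac{d}{d\tau}\|\theta\|^2=-2\,\mathbb E_Q\|\mathcal R_\theta\|^2\le-\mathcal E(\theta).$$
For the pair with $\epsilon=1$, the best constants in (6) therefore compare as follows.

| States | JVP | Best constant |
|---|---|---|
| Chosen knowing the teacher | detached | at most $1/2$ |
| Chosen without the teacher | differentiated | at most $1$ |
| Chosen without the teacher | detached | at least $2^D/768$ |

**Rollouts on a fixed grid.** The teachers in part (c) agree at all $k$ grid times. The bound therefore also applies to rules that may query the teacher at those times, including any $k$-step Euler rollout on that grid. For these families, polynomial cost requires $k=\Omega(D/\log D)$.

**The CDMD constructions.** These fail on explicit examples.

**Proposition 4.2.** *Draw $r\sim\nu$ and $t$ uniformly from $(r,1)$.*

*(a) Take any exact teacher, with data mean $\bar x$. Use (2) or (3), where $s$ and $m$ have any fixed law given $(t,r)$ and are independent of the noise. Consider the affine feature*
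$$\phi(x,t)=-\Big(1+(1-t)\big[(1-t)(b+\bar x^{(1)})-x^{(1)}\big]\Big)e_1,$$
*where $x^{(1)}$ is the first coordinate. For all large $b$, every run from $\theta_0\ge b$ converges to some $\theta^\dagger>b$. The limiting student shifts the teacher's output at time $r$ by $(1-r)\theta^\dagger e_1$. A bounded variant of $\phi$ shows that these rules have infinite cost.*

*(b) Take data $\mathcal N(0,I_D)$ with $D\ge3$, and use (3) with $m=1/2$. For some one-parameter student, $\theta=0$ is repelling, and $\inf_\tau\mathcal E(\theta_\tau)>0$ for every run with $\theta_0\ne0$.*

The affine feature and the Gaussian denoiser are unbounded, but all expectations in these examples are finite.

## 5 Related work

**Flow-map guarantees.** Boffi et al. (2024) bound Wasserstein error by the Eulerian loss on teacher marginals. They also note that stability of the stop-gradient solution is hard to establish. Tong et al. (2025) develop data-free flow-map distillation, and Fu et al. (2026) extend the Eulerian guarantee to student states under coverage assumptions.

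The closest results on dynamics are those of Shen et al. (2026) and Nath et al. (2026). They prove convergence of stop-gradient flow in function space, the latter for any fixed, positive, locally Lipschitz sampling density. Nath et al. also show that finite steps can diverge. In our setting, states share parameters and their law may depend on the student. Our lower bounds persist for infinitesimal steps.

**Temporal-difference learning.** Update (5) is a form of linear temporal-difference learning. Its on-policy stability and off-policy divergence are classical (Baird, 1995; Tsitsiklis and Van Roy, 1997). Kolter (2011) and Sutton et al. (2016) restore stability by reweighting states for given dynamics. The energy argument in Appendix A.1 follows this line, and Nath et al. prove a related weighted $L^2$ estimate. What we add is the exact optimal constant when the dynamics are unknown, including over rules that adapt to the learner.

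**Envelopes.** The integral of a supremum of densities is the normalizer of Shtarkov (1987). It also characterizes coverability in reinforcement learning (Xie et al., 2023). For convex Gaussian location families, as in Theorem 4.1(a), Mourtada (2023) identifies it with the Wills functional. Our envelope runs over splices, which can make it exponentially larger than the envelope of the teachers themselves. The passage to splices parallels the link between common Lyapunov functions and arbitrary switching (Liberzon, 2003).

## 6 Conclusion

For realizable linear students, we determined the best feature-independent training guarantee that the CDMD update admits when states are chosen from the slice alone. Self-generated states do not improve it, and one unknown bit about the teacher can make it exponential. A polynomial guarantee must therefore leave this setting, for instance by using the structure of the architecture, querying the teacher to choose states, or changing the update.

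## References

- L. Baird. Residual algorithms: reinforcement learning with function approximation. ICML, 1995.
- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- N. Boffi, M. Albergo, E. Vanden-Eijnden. Flow map matching with stochastic interpolants. arXiv:2406.07507, 2024.
- Y. Fu, Q. Yan, Z. Wu, Y. Zhang, P. Abolmaesumi, L. Wang, R. Liao. Consistent distribution matching for data-free diffusion distillation. arXiv:2610.09221, 2026.
- Z. Geng, M. Deng, X. Bai, J. Z. Kolter, K. He. Mean flows for one-step generative modeling. NeurIPS, 2025.
- J. Z. Kolter. The fixed points of off-policy TD. NeurIPS, 2011.
- D. Liberzon. *Switching in Systems and Control*. Birkhäuser, 2003.
- J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.
- I. Nath, T. Stanic, A. J. Bose, G. Gidel, Q. Bertrand. On the stability and convergence of flow map training. arXiv:2610.20674, 2026.
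- M. Shen, M. Goldstein, Z. Wang, A. Puli, R. Ranganath. How I learned to stop worrying and love StopGrads. arXiv:2609.16222, 2026.
- Y. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 1987.
- R. Sutton, A. R. Mahmood, M. White. An emphatic approach to the problem of off-policy temporal-difference learning. JMLR, 2016.
- S. Tong, N. Ma, S. Xie, T. Jaakkola. Flow map distillation without data. arXiv:2511.19428, 2025.
- J. Tsitsiklis, B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 1997.
- C. Villani. *Topics in Optimal Transportation*. AMS, 2003.
- T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. ICLR, 2023.

## Appendix A Proofs

**Preliminaries.** In the coordinates $y=x/t$ and $\lambda=(1-t)/t$, the teacher's equation is $dy/d\lambda=h$. Hence $u^v=(x-\bar h)/t$, where $\bar h$ is an average of $h$ along the trajectory.

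For two teachers $v,v'$, it follows that $u^v-u^{v'}$ is bounded on $\Omega$. So is
$$\mathcal A_{v'}(u^v-u^{v'})=\nabla_x\Phi^v_{t\to r}\,(v-v').$$
Thus $u^v-u^{v'}$ is a feature for $v'$.

Write
$$a_v(\phi,Q)=\mathbb E_Q[\phi\cdot\mathcal A_v\phi],\qquad \mathsf b(\phi)=\int\big\|(1-r)\,\mathbb E_z\phi(z,1,r)\big\|^2\nu(dr).$$
For a one-parameter student, (5) reads $\dot\theta=-a_v(\phi,Q[g_\theta])\,\theta$. Since $W_2$ is at least the distance between means,
$$\mathcal E(\theta)\ge\mathsf b(\phi)\,\theta^2.\tag{8}$$

### A.1 Upper bound in Theorem 3.1

Assume $C^\star<\infty$. The envelope is lower semicontinuous in $(x,t)$, so $Q^\star$ is well defined. Under this rule, (5) is a linear equation and has a unique run.

Fix $v\in\mathcal T$ and set
$$\rho_t(z)=\bar p_t(X_t^v(z))\big/p_t^v(X_t^v(z))\ge1.$$
This ratio is nonincreasing in $t$. Indeed, let $t'<t$. Any splice followed down to time $t$ can be continued with $v$. On $[t',t]$, its density and $p^v$ are then transported by the same diffeomorphisms, so their ratio is constant along $X^v(z)$. Taking suprema gives $\rho_{t'}\ge\rho_t$. In particular, $Z_t=\mathbb E_z\rho_t(z)$ is nonincreasing.

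Let $\Delta=u_\theta-u^v$ and $H(t)=\|(t-r)\Delta(X_t^v(z),t,r)\|^2$. By (5) and (7),
$$-\frac{d}{d\tau}\|\theta\|^2=2a_v(\Delta,Q^\star)=\frac1{C^\star}\int\nu(dr)\,\mathbb E_z\int_r^1\rho_tH'(t)\,dt.$$
The integral converges absolutely because $\Delta\cdot\mathcal A_v\Delta$ is bounded.

For $c\ge1$, the set $\{t\in(r,1]:\rho_t>c\}$ is a possibly empty interval with endpoints $r$ and some $t_c\ge r$. Since $H(r)=0$ and $H\ge0$, Fubini's theorem gives, for almost every $(z,r)$,
$$\int_r^1\rho_tH'\,dt=H(1)+\int_1^\infty H(t_c)\,dc\ge H(1)=\|f_\theta(z,1,r)-X_r^v(z)\|^2.$$
Therefore $-\frac{d}{d\tau}\|\theta\|^2\ge\mathcal E(\theta)/C^\star$. Integrating in $\tau$ proves (6).

For the states $\mathsf P^v$, the weight $\rho_t/C^\star$ is replaced by $1/((1-r)(t-r))$. This is also nonincreasing and at least one, so (6) holds with $C=1$. ∎

### A.2 Lower bound in Theorem 3.1

**Lemma A.1.** *Let $\phi$ be a feature for $v$, and let $g$ be the slice of $u^v+\phi$. If $a_v(\phi,Q[g])<0$, then every run from $\theta_0=1$ stays in $[1,\infty)$. If also $\mathsf b(\phi)>0$, the rule has infinite cost on any family containing $v$.*

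*Proof.* If $\theta_\tau<1$, consider the last earlier time at which $\theta=1$. The derivative there is nonpositive, whereas (5) makes it positive. The second claim follows from (8). ∎

Let $\Omega^\circ=\Omega\cap\{r<t<1\}$. Write $\mu_g=Q[g]/(t-r)$ on $\Omega^\circ$. Fields specified only for $r\ge r_0$ are extended by zero.

**Lemma A.2.** *Suppose a rule has finite cost on $\mathcal T$. Let $v\in\mathcal T$, and let $g$ be the slice of $u^v+\phi$ for a feature with $\mathsf b(\phi)>0$. Then*
$$\int\partial_vF\,d\mu_g\ge0\qquad\text{for every nonnegative }F\in C_c^1(\Omega^\circ).\tag{9}$$

*Proof.* Take $\chi\in C_c^1(\Omega^\circ)$ and put $\phi_B=\phi+B\chi e_1/(t-r)$. This feature has the same slice and the same value of $\mathsf b$ as $\phi$. Lemma A.1 gives $a_v(\phi_B,Q[g])\ge0$ for every $B$. By (7), the coefficient of $B^2$ is $\frac12\int\partial_v(\chi^2)\,d\mu_g$, which must therefore be nonnegative.

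Now choose $\chi=\sqrt{F+\delta^2}-\delta$. Then
$$\partial_v(\chi^2)=\Big(1-\frac{\delta}{\sqrt{F+\delta^2}}\Big)\partial_vF.$$
Since $\partial_vF=0$ wherever $F=0$, dominated convergence as $\delta\downarrow0$ gives (9). ∎

Fix a rule of finite cost, a teacher $v\in\mathcal T$ and a number $C'<C^\star$. We construct a student that violates (6) with constant $C'$.

**Step 1: a finite approximation of the envelope.** A *blend* is a finite sum $\sigma=\sum_j\beta_j(t)v_j$, where $v_j\in\mathcal T$ and the $\beta_j$ are smooth, nonnegative and sum to one.

Smoothing the switches of a splice gives blends that differ from it on time sets of vanishing measure. The differences and their spatial gradients are bounded. Grönwall's inequality and the Jacobian formula then show that the densities converge pointwise. Thus $\bar p$ is at most the supremum of the blend densities.

These densities are continuous, so countably many of them have the same supremum. By monotone convergence, there are blends $\sigma_1,\dots,\sigma_n$, with flows $X^i_t$ and densities $p^i_t$, such that
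$$\int_{\Omega^\circ}(t-r)\max_ip_t^i(x)\,dx\,dt\,\nu(dr)>C'.$$
Partition $\Omega^\circ$ according to the first maximizing index, and approximate the parts from inside by compact sets. This gives nonnegative $\xi_i\in C_c^\infty(\Omega^\circ)$ with $\sum_i\xi_i\le1$ and
$$\sum_i\int(t-r)\,\xi_i\,p_t^i\,dx\,dt\,\nu(dr)>C'.$$
Define the continuous, compactly supported functions
$$J_i(z,r)=\int_r^1(t-r)\,\xi_i(X_t^i(z),t,r)\,dt,\qquad J=\sum_iJ_i.$$
Then $\int J\,d(p_1\otimes\nu)>C'$.

Choose $r_*<1$ in the support of $\nu$. Choose $x_*=X^v_{r_*}(z_*)$ at which $\nabla p^v_{r_*}\ne0$. By scaling down the $\xi_i$ slightly and adding a small bump to $\xi_1$, we may also assume $J(z_*,r_*)>0$.

**Step 2: an error field dominated by $J$.** We construct a smooth, compactly supported $U(x,r)$ such that $\psi(z,r)=\nabla_xU(X_r^v(z),r)$ satisfies
$$\|\psi\|^2<J\text{ on }\operatorname{supp}\psi,\qquad\int\|\psi\|^2\,d(p_1\otimes\nu)>C',\qquad\mathbb E_z\psi\ne0\text{ in }L^2(\nu).\tag{10}$$

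Put $\tilde J(x,r)=J((X_r^v)^{-1}x,r)$. Choose a smooth $q$ of compact support, with $q^2<\tilde J$ on that support and $\int q^2p_r^v\,dx\,d\nu>C'$. Let $S$ be smooth and periodic, with $|S'|\le1$ and with the mean of $S'^2$ sufficiently close to one. Set
$$U=q\,S(\omega x^{(1)})/\omega.$$
Then $\nabla_xU=q\,S'(\omega x^{(1)})e_1+O(1/\omega)$ uniformly. The first two conditions in (10) hold for large $\omega$.

If the third fails, add to $U$ a small multiple of a narrow nonnegative bump $V$ at $(x_*,r_*)$. The mean changes by a multiple of $\int V\nabla p_r^v\,dx$, which is nonzero for $r$ near $r_*$. The first two conditions persist because $\tilde J(x_*,r_*)>0$.

**Step 3: the student.** All the flows tend to the identity as $t\to1$, uniformly on compact sets. We can therefore fix $\delta>0$ such that every $\xi_i$ is supported in $\{t\le1-2\delta\}$ and
$$\|\psi((X_t^v)^{-1}x,r)\|^2\le\sum_iJ_i((X_t^i)^{-1}x,r)\qquad\text{for }t\ge1-\delta.\tag{11}$$
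Let $\zeta(t)$ be smooth and nondecreasing, equal to zero for $t\le1-\delta$ and to one near $t=1$. Define a compactly supported feature by
$$(t-r)\,\phi(X_t^v(z),t,r)=-\zeta(t)\,\psi(z,r).$$
Its student satisfies $f_\theta(z,1,r)=X_r^v(z)+\theta\psi(z,r)$.

For small $\theta$, the map $x\mapsto x+\theta\nabla_xU(x,r)$ is the gradient of a convex function for every $r$. Such a map is optimal for quadratic transport onto its pushforward (Villani, 2003, Theorem 2.12). Hence, for a small $\theta_0>0$,
$$\mathcal E(\theta)=\theta^2\int\|\psi\|^2\,d(p_1\otimes\nu)\qquad\text{for }0\le\theta\le\theta_0.\tag{12}$$

**Step 4: the rule corrects this student slowly.** Let $v_j$ be one of the finitely many teachers used in the blends. Then $u_\theta-u^{v_j}$ is a feature for $v_j$. By the third condition in (10), $\mathsf b(u_\theta-u^{v_j})$ vanishes for at most one $\theta$. Decrease $\theta_0$ so that none of these exceptional values lies in $(0,\theta_0]$.

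Fix $\theta\in(0,\theta_0]$ and write $\mu=\mu_{g_\theta}$. Lemma A.2 gives (9) for each $v_j$. It then holds for each $\sigma_i$, because a blend satisfies $\partial_\sigma F=\sum_j\partial_{v_j}(\beta_jF)$.

Apply this to the nonnegative functions $F_i\in C_c^1(\Omega^\circ)$ defined by
$$F_i(X_t^i(z),t,r)=(1-\zeta(t)^2)\int_r^t(t'-r)\,\xi_i(X_{t'}^i(z),t',r)\,dt'.$$
The choice of $\delta$ gives
$$\partial_{\sigma_i}F_i=(t-r)\xi_i-(\zeta^2)'\,J_i((X_t^i)^{-1}x,r).$$
Using (7), (11) and (9) in turn,
$$\begin{aligned}2a_v(\phi,Q[g_\theta])&=\int(\zeta^2)'\,\|\psi((X_t^v)^{-1}x,r)\|^2\,d\mu\\&\le\sum_i\int(\zeta^2)'\,J_i((X_t^i)^{-1}x,r)\,d\mu\\&\le\sum_i\int\xi_i\,dQ[g_\theta]\le1.\end{aligned}$$

The first line is valid for every $\theta$ and shows that $a_v\ge0$. Every run from $\theta_0$ therefore satisfies $\theta_0e^{-\tau/2}\le\theta_\tau\le\theta_0$. By (10) and (12),
$$\int_0^\infty\mathcal E(\theta_\tau)\,d\tau\ge\theta_0^2\int\|\psi\|^2\,d(p_1\otimes\nu)>C'\theta_0^2.$$
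Letting $C'\uparrow C^\star$ completes the proof. ∎

### A.3 Proof of Theorem 3.2

We work in the coordinate $y=x/t$, and $B(R)$ denotes the centered ball of radius $R$. All cutoffs are smooth with values in $[0,1]$. Set
$$N=\lfloor D^{1/3}\rfloor,\qquad\kappa=\frac{\sqrt D}{N},\qquad t_k=\frac34-\frac{k}{4N},\qquad R_k=2\sqrt D+4\kappa(N-k)$$
for $0\le k\le N$. Note that $\kappa^2\ge N$ and $R_0=6\sqrt D$.

**Teachers.** For $1\le k\le N$, split $[t_k,t_{k-1}]$ into four equal intervals $I_1<I_2<I_3<I_4$. Choose three cutoffs with derivatives $O(N)$:

- $\eta_k$ equals one below $I_1$ and zero above it;
- $\beta_k$ equals one on $I_3$ and zero outside $I_2\cup I_3\cup I_4$;
- $\gamma_k$ equals zero below $I_3$ and one above it.

Let $\chi_k$ equal one on $B(R_k+2\kappa)$ and vanish outside $B(R_{k-1})$, with gradient at most $1/\kappa$. For a unit vector $w$, let $\Psi_s$ be the flow of $\kappa w\chi_k$. For $|s|\le1$ it is $e$-Lipschitz.

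The teacher $v_{k,w}$ has denoiser
$$h=-t^2\beta_k'(t)\,\kappa w\,\chi_k(x/t).$$
Its trajectories are $y_t=\Psi_{\beta_k(t)}(z)$. Let $v_0$ be the teacher with $h=0$.

**Slices.** Put $\psi(z,r)=\eta(r)\chi(z)e_1$. Here $\eta$ equals one for $r\le3/8$ and zero for $r\ge1/2$. The cutoff $\chi$ equals one on $B(\frac32\sqrt D)$, vanishes outside $B(R_N)$, and has gradient $O(1)$. For $\vartheta\in[0,1]$, let
$$G_\vartheta(z,r)=rz+\vartheta\psi(z,r).$$

Fix a smooth nondecreasing $\alpha(t)$, equal to zero for $t\le7/8$ and to $\pi/2$ near $t=1$. Put $\omega=(\sin^2\alpha)'$. For $Q=Q[G_\vartheta]$, define
$$M_k=\int\frac{\omega(t)}{2(t-r)}\,\mathbf 1\{\|y\|\le R_k,\ r\le t_k\}\,dQ.$$
We have $M_0=O(1)$, because $t-r\ge1/8$ wherever the integrand is nonzero.

**Test features.** Let $\xi(z)$ be a product of cutoffs in $\|z\|$ and $\langle w,z\rangle$, with gradient $O(1/\kappa)$. It equals one on $\{\|z\|\le R_k,\ \langle w,z\rangle\ge0\}$. It vanishes unless $\|z\|\le R_k+\kappa$ and $\langle w,z\rangle\ge-\kappa/2$. Let
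$$d(z,r)=r\big(\Psi_{\beta_k(r)}(z)-z\big)-\vartheta\psi(z,r).$$
Define $\phi$ along the trajectories of $v_{k,w}$ by
$$(t-r)\phi=\sin\alpha(t)\,d(z,r)+2\kappa\cos\alpha(t)\,\gamma_k(t)\,\eta_k(r)\,\xi(z)\,e_2.\tag{13}$$
The slice of $u^{v_{k,w}}+\phi$ is $G_\vartheta$. On the support of $\phi$ we have $t\ge1/2$ and $t-r\ge1/(16N)$. All five norms in the theorem are therefore $O(N\kappa)=O(\sqrt D)$.

The two terms of $d$ are never nonzero at the same $r$. Thus $\|d\|\le\kappa$, and $d$ vanishes unless $\|z\|\le R_{k-1}$ and $r\le t_{k-1}$. Where $\eta_k(r)\ne0$, the vector $d$ is parallel to $e_1$. The two terms of (13) are therefore orthogonal, and along a trajectory
$$\frac{d}{dt}\|(t-r)\phi\|^2=\omega\|d\|^2-4\kappa^2\omega\,\eta_k^2\xi^2+4\kappa^2(\gamma_k^2)'\,\eta_k^2\xi^2.$$

Divide by $2(t-r)$, integrate against $Q$, and average over uniform $w$. The measure $Q$ does not depend on $w$. We treat the three terms separately.

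- Where $\omega\ne0$, we have $z=y$. The first term contributes at most $\kappa^2M_{k-1}$.
- On $B(R_k)$, we have $\mathbb E_w\xi^2\ge1/2$. The second term contributes at most $-2\kappa^2M_k$.
- Where the third term is nonzero, $y=z+\kappa w$. Hence $\|y\|\le6\sqrt D$ and $\langle w,y\rangle\ge\kappa/2$.

For a unit vector $e$ and $\delta\ge0$, the spherical cap bound is $\mathbb P(\langle w,e\rangle\ge\delta)\le e^{-D\delta^2/2}$ (Ball, 1997, Lemma 2.2). For fixed $y$, the event in the third item thus has probability at most $e^{-\kappa^2/288}$. We obtain
$$\mathbb E_w\,a_{v_{k,w}}(\phi,Q)\le\kappa^2\big(M_{k-1}-2M_k+CN^2e^{-N/288}\big).\tag{14}$$

**Case 1: $a_{v_{k,w}}(\phi,Q)<0$ for some $\vartheta,k,w$.** By Lemma A.1, every run of this student from $1$ stays in $[1,\infty)$. For $r\in I_3$ we have $\langle w,d\rangle\ge0$ everywhere. We also have $\langle w,d\rangle\ge\kappa/2$ on $B(2\sqrt D)$, which has Gaussian measure at least $3/4$. By (8), at all training times,
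$$\mathcal E\ge\frac{(3\kappa/8)^2}{16N}\ge\frac9{1024}.$$

**Case 2: all these quantities are nonnegative.** For every $\vartheta$, inequality (14) gives $M_k\le M_{k-1}/2+CN^2e^{-N/288}$. Thus $M_N\le e^{-cN}$ for large $D$, uniformly in $\vartheta$.

Take the teacher $v_0$ and the feature $(t-r)\phi=-\sin\alpha(t)\,\psi(y,r)$. This feature also obeys the stated bounds, and its student has slice $G_\theta$. By (7), the coefficient $a_{v_0}$ is always nonnegative, and it is at most $e^{-cN}$ for $\theta\in[0,1]$. Hence $\theta_\tau\ge1/e$ for $\tau\le e^{cN}$.

Markov's inequality gives $p_1(B(\frac32\sqrt D))\ge5/9$, so $\mathsf b(\phi)\ge\frac18(5/9)^2$. Inequality (8) finishes the proof. ∎

### A.4 Proof of Theorem 4.1

We use the coordinates $(y,\lambda)$. Changing from $x$ to $y$ preserves $Z_t$, and $t=1/2$ corresponds to $\lambda=1$.

**(a)** An exact denoiser satisfies $h\in K$ and $\nabla_yh=\lambda\operatorname{Cov}(x_0\mid y)\succeq0$. The flow $Y_\lambda$ of any splice therefore has
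$$Y_\lambda(z)\in z+\lambda K,\qquad\det\nabla Y_\lambda(z)\ge1.$$
Its density at $y=Y_\lambda(z)$ is at most
$$p_1(z)\le(2\pi)^{-D/2}e^{-\operatorname{dist}(y,\lambda K)^2/2}.$$
Equality holds for the teacher whose data is the single point $a\in K$ that minimizes $\|y-\lambda a\|$. For the cube, the integral factorizes, and each coordinate contributes $1+2\lambda/\sqrt{2\pi}$.

**(b)** For $1\le j\le D$, set
$$N=D+1,\quad L=\sqrt{2\log(4D)},\quad A=128N^2L,\quad s_j=j/N,\quad A_j=A\sqrt{2-s_j}.$$
Let $\pi_j\propto e^{-A^2s_j^2/4}$ sum to one. Teachers $0$ and $1$ have data laws
$$(1-\epsilon)\delta_{A^2e_1}+\epsilon\,\delta_0,\qquad(1-\epsilon)\delta_{A^2e_1}+\epsilon\sum_j\pi_j\delta_{A_je_j}.$$
An atom $a$ of mass $\pi$ has posterior logit $\log\pi+\lambda\langle y,a\rangle-\lambda^2\|a\|^2/2$. Up to a term independent of $j$, the logit of $A_je_j$ is
$$-\tfrac{A^2}{4}(s_j-\lambda^2)^2+\lambda A_jy^{(j)}.$$

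Let $I_j=[\sqrt{s_j},\,\sqrt{s_j}+3L/A_j]$. On $I_j$ we have $0\le\lambda^2-s_j\le9L/A\le1/(4N)$. These intervals are therefore disjoint and lie in $[N^{-1/2},1]$.

Suppose $\|y\|_\infty\le5L$ and $\lambda\in[N^{-1/2},1]$. If $\lambda\in I_j$ and $k\ne j$, the logit of atom $j$ exceeds that of atom $k$ by at least
$$\frac{A^2}{8N^2}-10\sqrt2\,AL\ge A.$$
The distant atom $A^2e_1$ has logit at most $5LA^2-A^4/(2N)\le-A^4/(4N)$. Every other atom of either teacher has logit at least
$$-D-\log D-\tfrac{A^2}4-5\sqrt2\,LA-A^2\ge-2A^2.$$
This gap also exceeds $A$. Thus teacher $0$ has $h\approx0$ throughout this region, and teacher $1$ has $h\approx A_je_j$ when $\lambda\in I_j$. In both cases the error in the maximum norm is at most $2DA^2e^{-A}<1/2$.

For $b\in\{0,1\}^D$, form the splice that uses teacher $1$ on $I_j$ when $b_j=1$, and teacher $0$ at all other times. At $\lambda=N^{-1/2}$, its law dominates $\epsilon\,\mathcal N(0,I)$. A union bound shows that it gives mass at least $\epsilon/2$ to $[-L,L]^D$.

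Start from a point of this cube. The idealized velocities $0$ and $A_je_j$ move it by $3Lb$ while keeping $\|y\|_\infty\le4L$. Until it leaves $\{\|y\|_\infty\le5L\}$, the true path stays within $1/2$ of the idealized one. Hence it does not leave that set before $\lambda=1$. It ends in the open cube with center $3Lb$ and half-width $3L/2$.

These $2^D$ cubes are disjoint, so $Z_{1/2}\ge\epsilon\,2^{D-1}$.

**(c)** At $t=1/2$, the law of $y$ is a standard Gaussian shifted by $\int_{1/2}^1h(t)t^{-2}\,dt$. We have
$$\int_{1/2}^1\operatorname{dist}(t,\mathbb Z/k)\,dt=\frac1{8k}.$$
Take each coordinate of $h$ to be a multiple of a smooth approximation of this sawtooth. This realizes every shift in $(-\frac1{8k},\frac1{8k})^D$. As in (a),
$$Z_{1/2}\ge\Big(1+\frac1{4k\sqrt{2\pi}}\Big)^D\ge\Big(1+\frac1{11k}\Big)^D.\qquad∎$$

### A.5 Proof of Proposition 4.2

Write $a(\theta)=a_v(\phi,Q[g_\theta])$.

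**(a)** For an exact teacher, $\mathbb E\int_0^1\|v(X_t^v,t)\|\,dt\le\mathbb E\|z-x_0\|<\infty$. Hence $X_0^v$ exists almost surely and has the data law.

Write $\phi=-\ell e_1$. Since $\ell=1$ at $t=1$, the slice is $X_s^v(z)+(1-s)\theta e_1$. Under either (2) or (3),
$$\hat x_t=x_t^\circ+(1-t)\theta e_1,$$
where $x_t^\circ$ is the state at $\theta=0$. Given $(t,r)$, it has mean $(1-t)\bar x$ and uniformly bounded second moment. At $\hat x_t$,
$$\ell=1+(1-t)^2(b-\theta)-(1-t)\big(x_t^\circ-(1-t)\bar x\big)^{(1)},$$
$$\partial_v\ell=-2(1-t)(b-\theta)-\frac{1-t}{t}\,\theta+O(1).$$
The remainder is bounded in $L^2$, uniformly in $b$ and $\theta$. Since $a(\theta)=\mathbb E[\ell^2+(t-r)\ell\,\partial_v\ell]$,
$$a(b)=-b\,\mathbb E\frac{(t-r)(1-t)}{t}+O(1).$$
This is negative for large $b$. Fix such a $b$. Then
$$\lim_{\theta\to\infty}\frac{a(\theta)}{\theta^2}=\mathbb E\Big[(1-t)^4-(t-r)(1-t)^3\Big(2-\frac1t\Big)\Big]\ge\Big(\frac15-\frac1{10}\Big)\mathbb E(1-r)^4>0.$$

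The function $a$ is locally Lipschitz. A run from $\theta_0\ge b$ is therefore monotone and stays in a compact subset of $[b,\infty)$. It converges to a zero of $a$, which must exceed $b$.

For the bounded variant, replace $x^{(1)}$ by $T\tanh(x^{(1)}/T)$. This gives a feature with the same slice. By dominated convergence, $a(b)<0$ for large $T$. Lemma A.1, applied to $b\phi$, shows that the cost is infinite.

**(b)** The flow is $X_t(z)=c_tz$, where $c_t^2=t^2+(1-t)^2$. At $\theta=0$, construction (3) gives
$$\hat x_t/c_t\sim\mathcal N(0,\varrho_tI),\qquad\varrho_t=\tfrac12\Big(1+\frac{1-t}{c_t}\Big).$$
In the coordinate $z=x/c_t$, we have $\partial_v=\partial_t$. Up to a factor depending on $r$, the density of $\mu=Q/(t-r)$ is
$$(t-r)^{-1}\varrho_t^{-D/2}e^{-\|z\|^2/(2\varrho_t)}.$$
Since $\varrho_1=1/2$ and $\varrho_1'=-1/2$, its logarithmic time derivative at $z=0$, $t=1$ is $D/2-1/(1-r)$. This is positive for $D\ge3$ and $r<1/3$. The density therefore increases with $t$ on a nonempty open subset of $\Omega^\circ$.

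Let $\chi$ be a nonzero smooth bump supported in that subset, and set
$$\phi=\Big(\frac{\chi}{t-r}-\delta\Big)e_1.$$
When $\delta=0$, identity (7) and integration by parts give $a(0)=-\frac12\int\chi^2\,\partial_t\mu<0$. The inequality persists for small $\delta>0$, and by continuity $a(\theta)<0$ near zero.

Thus $|\theta|$ increases whenever it is small and nonzero. Every run with $\theta_0\ne0$ stays bounded away from zero. Since $\mathsf b(\phi)>0$, inequality (8) proves the claim. ∎

## Appendix B Limitations

Our lower bounds are worst-case over linear features. They do not contradict the theorem of Fu et al., and they do not predict failure for a particular neural architecture.

We analyze plain population gradient flow with $r\ge r_0$. Preconditioned optimizers and residual-dependent loss weights are not covered. Neither are rules that evaluate the student at start times below one, such as the cached multi-step construction that Fu et al. use for text-to-image generation.

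Theorem 3.2 and Theorem 4.1(c) use inexact teachers. We do not know whether exact teachers and features of polynomial size together force exponential training time for every rule.
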